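# Efficient Polynomial Graph Representations Are Incomplete Unless Noisy Parities Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphism counts, subgraph counts and many other graph features are permutation-invariant polynomials in the edge weights. We prove that no efficiently computable embedding of this kind distinguishes all graphs, assuming that learning parity with low noise is hard. The result places no restriction on the algorithm that evaluates the embedding. It holds for explicit pairs of bounded-degree graphs, so it would survive a polynomial-time isomorphism test. In particular, every expectation-complete polynomial embedding of polynomial expected cost needs superpolynomially many samples. A stronger form of the assumption rules out quasi-polynomial cost, which makes complete polynomial embeddings strictly harder than graph canonisation. Under the generalised Riemann hypothesis, the bounds extend to Hölder-stable neural networks with smooth activations.

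## 1 Introduction

We ask whether a graph embedding whose coordinates are polynomials in the adjacency matrix can be both efficient and *complete*, that is, able to tell any two non-isomorphic graphs apart. Welke et al. (2023) came close to this goal. They sample homomorphism counts in expected polynomial time, and enough samples separate any given pair of graphs. One would hope that better features bring the number of samples down to a polynomial.

The usual argument against this hope is that a complete embedding decides graph isomorphism (Gärtner et al., 2003). This argument is weak. Canonical forms can be computed in quasi-polynomial time (Babai, 2019), and graph isomorphism may well be in P. Stronger lower bounds are known only when the patterns, the degree or the algorithm are restricted. They leave open that a linear combination of exponentially many large patterns is both complete and cheap to evaluate.

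We show that any such embedding would solve the *learning parity with noise* (LPN) problem in the noise regime used for public-key encryption. The proof looks at the monomials of the embedding. They assign a penalty to every inconsistent system of linear equations over $\mathbb F_2$, and this penalty is efficiently computable and at most twice the degree. Taking $q$ copies of a system multiplies its penalty by at least $q$. If LPN is hard, the $q$ copies can be exchanged for a single one without the penalty noticing. Repeating these two steps drives the penalty above its bound.

Section 2 fixes the terminology. Section 3 states the main result (Theorem 3), derives its consequence for expectation-complete embeddings (Corollary 4), and turns embeddings into penalty functions (Lemma 7). Section 4 proves that penalty functions are hard to compute (Theorem 8). Section 5 treats neural networks. Section 6 compares our results with earlier work, and Section 7 lists what remains open.

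## 2 Background and Notation

A *weighted graph* on $n$ vertices is a symmetric real $n\times n$ matrix with zero diagonal. A *graph* is a weighted graph with entries in $\{0,1\}$. Logarithms have base two. For a statement $Q$, the bracket $[Q]$ is $1$ if $Q$ holds and $0$ otherwise.

We use the graphs of Cai et al. (1992), in the form given by Roberson (2022). Let $B$ be a connected graph with at least one edge and a fixed vertex $v_0$. Write $E(v)$ for the set of edges at $v$. For $\varepsilon\in\mathbb F_2$, the graph $\mathrm{CFI}_\varepsilon(B)$ has the vertices
$$(v,\alpha)\quad\text{with } v\in V(B),\quad \alpha\in\mathbb F_2^{E(v)},\quad \textstyle\sum_e\alpha_e=\varepsilon[v=v_0].$$
Vertices $(v,\alpha)$ and $(v',\alpha')$ are adjacent if $e=vv'$ is an edge of $B$ and $\alpha_e=\alpha'_e$. The two graphs are not isomorphic and have the same number $N(B)$ of vertices.

For $n\ge 8N(B)$, let $G_\varepsilon(B,n)$ be $\mathrm{CFI}_\varepsilon(B)$ padded to $n$ vertices with isolated vertices. The *grid pair* of order $n$ is obtained when $B$ is the square grid of side $\lfloor\sqrt n/8\rfloor$. Its maximum degree is at most 16, so a polynomial-time isomorphism test separates it (Luks, 1982).

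### 2.1 Polynomial Graph Embeddings

**Definition 1.** A *polynomial embedding* is a permutation-invariant map $\varphi$ from the weighted graphs on $n$ vertices to real vectors, whose coordinates are polynomials with rational coefficients. Its *cost* is the least $T\ge n$ such that all coordinates have degree at most $T$, and some Boolean circuit of size at most $T$ outputs $\varphi(X)$ exactly for all $X$ with entries in $\{0,1,\dots,2^n\}$.

The circuit may do anything. For example, it may order the vertices or run Gaussian elimination. Only its output has to be invariant.

For a pattern $F$ with at most $n$ vertices,
$$\hom(F,X)=\sum_{\psi\colon V(F)\to\{1,\dots,n\}}\ \prod_{uv\in E(F)}X_{\psi(u)\psi(v)}$$
is a polynomial embedding. Its cost is at most $n^{\operatorname{tw}(F)+O(1)}$ by the dynamic programme of Díaz et al. (2002). Hence the features of Welke et al. (2023) are random polynomial embeddings of polynomial expected cost.

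### 2.2 Learning Parity with Noise

Let $H\in\mathbb F_2^{2\lambda\times3\lambda}$ and $u\in\mathbb F_2^{2\lambda}$ be uniform, and let $e\in\mathbb F_2^{3\lambda}$ be uniform of Hamming weight $w$. We call $\mathrm{LPN}(\lambda,w)$ *$S$-hard* if no randomised Boolean circuit of size at most $S$ distinguishes $(H,He)$ from $(H,u)$ with advantage at least $1/S$. This is the syndrome form of distinguishing $3\lambda$ noisy parities of a $\lambda$-bit secret from random bits.

**Assumption 2.** We use two strengths of the same assumption.

- **(LPN)** There is a $\delta\in(0,\frac12)$ such that, for every $c$, the problem $\mathrm{LPN}(\lambda,\lfloor\lambda^\delta\rfloor)$ is $\lambda^c$-hard for all large $\lambda$.
- **(LPN⁺)** For every $\delta\in(0,\frac12)$ and every $c$, this problem is $2^{(\log\lambda)^c}$-hard for all large $\lambda$.

Hardness in this noise regime is a standard assumption that goes back to Alekhnovich (2003). The best known attacks take time $2^{\Theta(\lambda^\delta)}$.

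## 3 Incompleteness of Efficient Polynomial Embeddings

Our main result says that the graphs that defeat the Weisfeiler-Leman (WL) test also defeat every efficient polynomial embedding.

**Theorem 3.** Fix $c>0$ and let $k$ be sufficiently large. Let $B$ be a connected graph of treewidth $k$, let $n\ge8N(B)$, and let $\varphi$ be a polynomial embedding with $\varphi(G_0(B,n))\neq\varphi(G_1(B,n))$.

(a) Under (LPN), the cost of $\varphi$ exceeds $k^c$.

(b) Under (LPN⁺), the cost of $\varphi$ exceeds $2^{(\log k)^c}$.

The proof is completed in Section 4.3. We first show that sampling does not avoid the bound.

**Corollary 4.** Assume (LPN). Complete polynomial embeddings have cost $n^{\omega(1)}$. A random polynomial embedding of polynomial expected cost separates the grid pair with probability $n^{-\omega(1)}$, so it needs $n^{\omega(1)}$ samples to succeed with constant probability. Under (LPN⁺), the cost and the number of samples exceed every quasi-polynomial.

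*Proof.* The base graph of the grid pair has treewidth $\lfloor\sqrt n/8\rfloor$. By Theorem 3, the least cost $T(n)$ of separating the pair exceeds every polynomial, respectively every quasi-polynomial. By Markov's inequality, a random embedding of expected cost $t$ separates the pair with probability at most $t/T(n)$. Now take a union bound over the samples. ∎

An unconditional version of Theorem 3 would separate complexity classes.

**Proposition 5.** If every function in #P has polynomial-size circuits, then complete polynomial embeddings of polynomial cost exist.

We give the short proof in Appendix A.

### 3.1 Penalty Functions Through Monomials

A *table* of size $M$ has $M$ slots. Each slot is empty or holds an affine equation in $M$ variables over $\mathbb F_2$. Each equation is marked as *hard* or *soft*.

**Definition 6.** A *penalty function* of *range* $\Delta$ is a map $h$ from tables of size $M$ to $\mathbb N\cup\{\infty\}$ with the following properties.

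- **(P1)** If the equations of $\tau$ have no common solution, then $h(\tau)\ge1$.
- **(P2)** If the hard equations of $\tau$ have a common solution, then $h(\tau)\le\Delta$.
- **(P3)** If $\tau_1,\dots,\tau_q$ arise from $\tau$ by emptying slots, and no soft slot survives in two of them, then $h(\tau)\ge\sum_i h(\tau_i)$.
- **(P4)** Making a soft equation hard does not decrease $h$.

One example is the least number of soft equations violated by a solution of the hard ones. It has range $M$ and is NP-hard to compute. We will have to deal with ranges that are arbitrary polynomials in $M$, for which hardness of approximation says nothing.

**Lemma 7.** Let $B$ be connected and contain the $M\times M$ grid as a minor, where $M\ge2$. Suppose that a polynomial embedding of cost $T$, with $64T^4\le2^n$, separates $G_0(B,n)$ from $G_1(B,n)$. Then there is a penalty function of range $2T$ on tables of size $M$ that is computed by a Boolean circuit of size $T^{O(1)}$.

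*Proof.* Let $f$ be a coordinate that separates the two graphs, and put $\Delta=2T$. Partition $V(B)$ into connected branch sets $B_{ij}$, one for each *cell* $(i,j)$ of the grid. For each grid edge choose one edge of $B$ between the two branch sets.

*A substitution.* A *state* is a triple $\omega=(l,x,r)\in\mathbb F_2^3$. Here $x$ stands for the value of the $j$th variable, and $l,r$ stand for consecutive partial sums of the $i$th equation. At a vertex $v\in B_{ij}$, a state shows a *label* on each incident edge:

- $\omega$ on edges inside $B_{ij}$;
- $l$ on the chosen edge to $(i,j-1)$, and $r$ on the chosen edge to $(i,j+1)$;
- $x$ on the chosen edges to $(i\pm1,j)$;
- $0$ on all other edges.

Introduce a variable $y_{ij,\omega}$ for each cell and state. The weighted graph $\Gamma_\varepsilon(y)$ has a vertex $(v,\alpha,\omega)$ for each vertex $(v,\alpha)$ of $\mathrm{CFI}_\varepsilon(B)$ and each state $\omega$. It is padded to $n$ vertices. For $v\in B_{ij}$ and $v'\in B_{i'j'}$, the weight between $(v,\alpha,\omega)$ and $(v',\alpha',\omega')$ is $y_{ij,\omega}\,y_{i'j',\omega'}$ if $(v,\alpha)$ and $(v',\alpha')$ are adjacent and the two states show the same label on $vv'$. All other weights are zero. The polynomial
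$$g(y)=f(\Gamma_0(y))-f(\Gamma_1(y))$$
has degree at most $\Delta$.

A table $\tau$ assigns a *price* to each variable. If slot $i$ is empty, all $y_{ij,\omega}$ have price $0$. If it holds the equation $b_i+\sum_jA_{ij}x_j=0$, then $y_{ij,(l,x,r)}$ has price

- $\infty$, if $r\ne l+A_{ij}x$, or if $j=1$ and $l\ne b_i$;
- otherwise, if $j=M$ and $r=1$, price $1$ for a soft equation and $\infty$ for a hard one;
- $0$ in all remaining cases.

The price of a monomial is the sum of the prices of its variables, counted with multiplicity. Define $h(\tau)$ as the least price of a monomial of $g$.

*Properties (P3) and (P4).* In (P3), the price of each variable under $\tau$ is at least the sum of its prices under the $\tau_i$. In (P4), no price decreases. Both properties follow.

*Property (P2).* Let $(x_j)$ solve the hard equations. If slot $i$ is not empty, give cell $(i,j)$ the state
$$\Big(b_i+\sum_{j'<j}A_{ij'}x_{j'},\ \ x_j,\ \ b_i+\sum_{j'\le j}A_{ij'}x_{j'}\Big).$$
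Otherwise give it the state $(0,x_j,0)$. These states have price at most 1 and show matching labels on all edges. If $y$ is their indicator vector, then $\Gamma_\varepsilon(y)\simeq G_\varepsilon(B,n)$, so $g(y)\ne0$. Thus some monomial of $g$ uses only these states, and $h(\tau)\le\Delta$.

*Property (P1).* Let $Y$ be a set of slots whose equations add up to $1=0$. It suffices to show that $\Gamma_0(y)\simeq\Gamma_1(y)$ whenever $y$ is supported on variables of price zero. Then $g$ vanishes on this coordinate subspace and has no monomial of price zero.

We construct functions $\gamma_e$ from labels to $\mathbb F_2$ such that
$$\sum_{e\in E(v)}\gamma_e(\text{label of }\omega\text{ on }e)=[v=v_0]\tag{1}$$
for every $v$ and every price-zero state $\omega$ of its cell. On the chosen horizontal edges of row $i$, let $\gamma_e$ be multiplication by $[i\in Y]$. On the chosen edge between $(i,j)$ and $(i+1,j)$, let it be multiplication by $\sum_{i'\in Y,\,i'\le i}A_{i'j}$. Set all other $\gamma_e$ to zero for now.

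For a price-zero state, the sum of the left side of (1) over $v\in B_{ij}$ is
$$[i\in Y]\big([j>1]\,l+A_{ij}x+[j<M]\,r\big)=[i\in Y][j=1]\,b_i=:\kappa_{ij}.$$
This also holds in the last row, because $\sum_{i\in Y}A_{ij}=0$. Moreover, $\sum_{i,j}\kappa_{ij}=1$.

In a connected graph, any vertex values from an $\mathbb F_2$-vector space that add up to zero are the sums of suitable values on the incident edges. To see this, process the leaves of a spanning tree one by one. We use this fact twice.

First apply it inside each $B_{ij}$, to the space of functions on the price-zero states. This defines $\gamma_e$ on the inner edges so that the left side of (1) is $\kappa_{ij}$ at one vertex of $B_{ij}$ and $0$ at the others. Then apply it to $B$, with values in $\mathbb F_2$. This adds constants to the $\gamma_e$ so that (1) holds.

For price-zero $\omega$, map $(v,\alpha,\omega)$ to $(v,\alpha',\omega)$, where $\alpha'_e=\alpha_e+\gamma_e(\text{label of }\omega\text{ on }e)$. By (1), this is a bijection between the vertices with price-zero states in $\Gamma_0(y)$ and those in $\Gamma_1(y)$. It preserves weights, because equal labels receive equal shifts. All other vertices are isolated. This proves (P1).

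*Computing $h$.* Draw $\xi$ uniformly from $\{1,\dots,2\Delta\}^{8M^2}$. Substitute $\xi_{ij,\omega}z^{p}$ for each variable of finite price $p$, and $0$ for the others. The result is a polynomial in $z$ of degree at most $\Delta$. We interpolate it from its values at $z=0,\dots,\Delta$, which needs $f$ only on integer weights up to $4\Delta^4\le2^n$.

Its order of vanishing at $0$ is at least $h(\tau)$. By the Schwartz–Zippel lemma, it equals $h(\tau)$ with probability at least $\frac12$. Take the minimum over $13M^2$ independent trials. There are at most $3^{8M^2}<2^{13M^2}$ price vectors, so one fixed choice of trials is correct for all tables. ∎

## 4 Hardness of Computing Penalty Functions

Fix $\delta\in(0,\frac12)$ and integers $q\ge2$ and $d\ge1$. Put $\rho=1/(1-\delta)<2$ and
$$\lambda_0=3q,\qquad\lambda_j=\lceil\lambda_{j-1}^{\rho}\rceil,\qquad w_j=\lfloor\lambda_j^\delta\rfloor\qquad(1\le j\le d).$$
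Since $\lambda_{j-1}\le\lambda_j^{1-\delta}$, induction gives
$$3q\,w_1\cdots w_j\le\lambda_j.\tag{2}$$

**Theorem 8.** There is an absolute constant $\theta$ with the following property. Let $h$ be a penalty function of range $\Delta$ on tables of size $M\ge2^{d+2}\lambda_d^2$, computed by a circuit of size $T$. Put $S=(T\Delta M)^\theta$. If $S\le2^{\lambda_1}$ and $\mathrm{LPN}(\lambda_j,w_j)$ is $S$-hard for $j=1,\dots,d$, then
$$\Delta\ge(q/2)^{2^d-1}.$$

The table size needs to grow only like $q^{O(\rho^d)}$, while the range grows like $q^{2^d}$. Since $\rho<2$, the range outgrows every polynomial in the table size.

### 4.1 Systems and Their Values

We first remove the dependence of $h$ on how the equations are written down. A *system* is an affine subspace $X\subseteq\mathbb F_2^I$, where $|I|\le M$ and each coordinate is marked hard or soft. We require that some point of $X$ vanishes on all hard coordinates.

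Draw a uniform injection from $I$ to the slots and a uniform affine surjection $\pi\colon\mathbb F_2^M\to X$. Put the equation $\pi_i(x)=0$, with the mark of $i$, into the slot of $i$. The *value* $V(X)$ is the expected penalty of this table. It does not depend on the names of the coordinates, and it has the following properties.

- **(V1)** We have $0\le V(X)\le\Delta$. If $0\notin X$, then $V(X)\ge1$.
- **(V2)** Suppose that each of $J_1,\dots,J_a\subseteq I$ contains all hard coordinates, and that no two share a soft one. Then $V(X)\ge\sum_iV(X|_{J_i})$, where $X|_J$ is the projection to $J$.
- **(V3)** Making soft coordinates hard does not decrease the value, provided that the result is a system.

These follow from (P1)–(P4). For (V2), note that the affine group of $\mathbb F_2^M$ acts transitively on the affine surjections onto a fixed space. Hence projecting $\pi$ gives a uniform surjection onto $X|_J$.

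The hardness assumption enters through two random matrices. Let $t\le m$ and $3mw\le\lambda$. Put $s=3\lambda+mw$ and $r=\lambda+mw$, and fix $\beta^0\in\mathbb F_2^m$. For $a\le m$, let $E_a$ be the random $s\times a$ matrix whose columns indicate uniformly random disjoint $w$-sets, called *blocks*. We consider matrices $K=[\,C\mid D\mid R\,]$ with $s$ rows, whose three parts have $t$, $m$ and $r$ columns.

- To draw $K^{\rm split}$, draw $E_m$. Then draw $K$ uniformly subject to $E_m^{\mathsf T}C=\beta^0\mathbf 1^{\mathsf T}$, $E_m^{\mathsf T}D=I_m$ and $E_m^{\mathsf T}R=0$.
- To draw $K^{\rm copy}$, draw $E_t$ and independent uniform matrices $D$, $R$ and $\Sigma\in\mathbb F_2^{r\times t}$. Then put $C=E_t+R\Sigma$.

**Lemma 9.** If $\mathrm{LPN}(\lambda,w)$ is $S$-hard, then circuits of size $S-\lambda^{O(1)}$ distinguish $K^{\rm split}$ from $K^{\rm copy}$ with advantage $O(\lambda/S+2^{-\lambda})$.

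The proof is a hybrid argument and is given in Appendix A.

### 4.2 Amplifying the Value

Consider the rooted tree of depth $d$ in which each node at depth $j-1$ has $w_j$ children. A *stage* $\sigma$ consists of

- a finite-dimensional $\mathbb F_2$-vector space $U$ and a list $L$ of linear forms on $U$;
- a type, *split* or *copy*, for each level $j\in\{1,\dots,d\}$;
- for each copy level $j$, a vector space $\Lambda_j$ of linear forms on $U$.

For each copy level $j$ and each node $a$ at depth $j$, draw an independent uniform form $\ell_a\in\Lambda_j$. Given $u\in U$, a *labelling* assigns a bit $\beta_a$ to each node so that, for each node $a$ at depth $j-1$:

- if level $j$ is a split level, the bits of the children of $a$ add up to $\beta_a$;
- if level $j$ is a copy level, each child $a'$ has the bit $\beta_a+\ell_{a'}(u)$.

For every $u$, any bit at a node extends to a labelling of the subtree below it. A labelling is determined by $u$ and the bits at the leaves.

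The random system $X_\sigma$ consists of all vectors $(L(u),\text{ leaf bits})$, over all $u\in U$ and all labellings with root bit 1. The coordinates $L(u)$ are hard and the leaves are soft. Put $V(\sigma)=\mathbb E\,V(X_\sigma)$.

**Lemma 10.** Assume the hypotheses of Theorem 8. Let $\sigma$ be a stage with $|L|\le M-4\lambda_d^2$ and $\dim U\le2M$, and let $j$ be its first split level. Then there is a stage $\sigma'$ with
$$V(\sigma')\ge qV(\sigma)-1.$$
In $\sigma'$, the levels before $j$ are split levels, level $j$ is a copy level, and later levels keep their types. Moreover, $|L'|\le|L|+4\lambda_d^2$ and $\dim U'\le\dim U+6\lambda_d^2$.

*Proof.* Put $\lambda=\lambda_j$, $w=w_j$, $t=w_1\cdots w_{j-1}$ and $m=qt$. Then $3mw\le\lambda$ by (2). Define $s$ and $r$ as in Section 4.1.

Let $Z\subseteq U\times\mathbb F_2^{J}$ be an affine space that contains a point with $u=0$, where $|J|\le s$. For each $i\in J$, take an independent copy of the subtree below a node of depth $j$, including its random forms. Consider the system of all vectors $(L(u),\text{ leaf bits})$, where $(u,z)\in Z$ and the $i$th subtree has root bit $z_i$. It has at most $s\,w_{j+1}\cdots w_d\le4\lambda_d^2$ leaves, and hence at most $M$ coordinates. Write $W(Z)$ for its expected value. By (V2), projecting $Z$ to a subset of $J$ does not increase $W$.

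*Step 1: take $q$ copies.* Take $q$ independent copies of the tree down to depth $j-1$, with root bits 1 and a common $u$. Let $P\subseteq U\times\mathbb F_2^m$ be the random affine space of pairs $(u,\beta)$, where $\beta$ lists the bits at depth $j-1$. Fix a point $(0,\beta^0)\in P$.

Let $Z_0$ consist of the pairs $(u,z)$ in which $z$ has $m$ blocks of length $w$, and the vector $\beta$ of block sums satisfies $(u,\beta)\in P$. The system built from $Z_0$ consists of $q$ full trees. Its projection to the hard coordinates and the leaves of any one tree is distributed as $X_\sigma$. Thus (V2) gives
$$\mathbb E\,W(Z_0)\ge qV(\sigma).\tag{3}$$

*Step 2: hide the blocks.* For $K=[\,C\mid D\mid R\,]$, define
$$Z(K)=\Big\{\big(u,\ Cv+D(\beta+\beta^0)+Ry\big)\ :\ (u,\beta)\in P,\ \ v\in\mathbb F_2^t,\ \textstyle\sum_iv_i=1,\ \ y\in\mathbb F_2^r\Big\}.$$
For $K=K^{\rm split}$, the block sums of the second component are $\beta^0+(\beta+\beta^0)=\beta$.

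Restrict the columns of $R$ to the union of the blocks. They are independent and uniform in the space of vectors with zero block sums. They span this space except with probability at most $2^{mw-r}=2^{-\lambda}$. When they do, the projection of $Z(K)$ to the blocks is $Z_0$. Hence
$$\mathbb E\,W(Z(K^{\rm split}))\ge\mathbb E\,W(Z_0)-2^{-\lambda}\Delta.\tag{4}$$

*Step 3: exchange the matrix.* Fix $P$. Consider a circuit that has $\sigma$ and $P$ built in and receives $K$. It draws the subtrees, computes the system by linear algebra, draws a table $\tau$, and accepts with probability $h(\tau)/\Delta$. A circuit of size $(T\Delta M)^{O(1)}$ can do this so that $\Delta$ times its acceptance probability is within $\frac1{10}$ of $W(Z(K))$.

Apply Lemma 9, using $\lambda\le M$ and $2^{-\lambda}\le1/S$, and average over $P$. Together with (3) and (4), this gives
$$\mathbb E\,W(Z(K^{\rm copy}))\ge qV(\sigma)-\tfrac15-O(\Delta M/S)\ge qV(\sigma)-1\tag{5}$$
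when $\theta$ is large enough.

*Step 4: read off the new stage.* Let $K=K^{\rm copy}$. After replacing $y$ by $y+\Sigma v$, the second component of $Z(K)$ becomes
$$z=E_tv+D\eta+Ry,\qquad\text{where }\eta=\beta+\beta^0.$$
The triples $(u,\eta,y)$ form a *linear* space $U_1$, because $(0,\beta^0)\in P$. Let $\Lambda$ be the space of restrictions to $U_1$ of the linear forms in $(\eta,y)$. The rows of $[\,D\mid R\,]$ define independent uniform forms $\ell_i\in\Lambda$, which are also independent of $E_t$. We have
$$z_i=\begin{cases}v_b+\ell_i(u,\eta,y)&\text{if $i$ lies in block $b$,}\\ \ell_i(u,\eta,y)&\text{if $i$ lies in no block.}\end{cases}\tag{6}$$

Call the subtrees of the second kind *outer*, and make all their leaves hard. Condition on $P$, on $E_t$, on the forms $\ell_i$ outside the blocks, and on the random forms in the outer subtrees.

Let $U'$ be the set of points of $U_1$ together with compatible labellings of the outer subtrees. All constraints are homogeneous, so $U'$ is a vector space. It projects onto $U_1$. The old hard coordinates and the outer leaves are linear forms on $U'$, and we let $L'$ list them. They all vanish at $0\in U'$, so (V3) applies. Pull $\Lambda$ and the spaces $\Lambda_{j'}$ with $j'>j$ back to $U'$, and use $\Lambda$ for level $j$.

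The vector $v$ ranges over all vectors with sum 1, independently of the point of $U'$. These are exactly the possible bits at depth $j-1$ of a tree whose first $j-1$ levels are split levels. By (6), level $j$ is a copy level. Its forms, and those of the remaining subtrees, are still independent and uniform after conditioning. Thus the conditioned system is distributed as $X_{\sigma'}$ for a stage $\sigma'$ with the required types.

By (5) and (V3), some outcome of the conditioning has $V(\sigma')\ge qV(\sigma)-1$. Finally, there are at most $4\lambda_d^2$ outer leaves, and $\dim U_1\le\dim U+m+r\le\dim U+2\lambda$. This gives the bounds on $|L'|$ and $\dim U'$. ∎

*Proof of Theorem 8.* Start with $U=0$, an empty list $L$, and only split levels. Then $X_\sigma$ is the set of vectors of odd weight, so $V(\sigma)\ge1$.

Read the types as a binary number, with split as 0, copy as 1, and level 1 as the least significant digit. Lemma 10 increments this number. Since $M\ge2^{d+2}\lambda_d^2$, its size conditions hold for $2^d-1$ consecutive applications. Each application multiplies the value by at least $q/2$. The final value is at most $\Delta$ by (V1). ∎

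### 4.3 Proof of Theorem 3

Treewidth at least $g^9(\log g)^{O(1)}$ forces a $g\times g$ grid minor (Chuzhoy & Tan, 2021). For large $k$, the graph $B$ therefore has an $M\times M$ grid minor with $M=\lfloor k^{1/10}\rfloor$.

Suppose that the cost of $\varphi$ is at most the stated bound. Since $n\ge k$, Lemma 7 applies. It gives a penalty function whose range and circuit size are at most $M^{c'}$ in case (a), and at most $2^{(\log M)^{c'}}$ in case (b). Here $c'\ge1$ depends only on $c$.

We choose $\delta$ and $d$ below and put $q=\lfloor M^{1/(5\rho^d)}\rfloor$. If $q$ is large in terms of $\delta$, induction gives $\lambda_j\le\frac12q^{2\rho^j}$. Hence
$$2^{d+2}\lambda_d^2\le2^dM^{4/5},$$
which is at most $M$ for both choices of $d$.

(a) Take $\delta$ from (LPN). As $\rho<2$, there is a constant $d$ with $2^d-1>6c'\rho^d$. The number $S$ is polynomial in $q$, and $q\le\lambda_j$ for all $j$. So the hypotheses of Theorem 8 hold for large $k$. We obtain
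$$\Delta\ge(q/2)^{2^d-1}\ge M^{(2^d-1)/(6\rho^d)}>M^{c'},$$
a contradiction.

(b) Take $\delta$ so small that $(c'+2)\log\rho\le\frac12$, and put $d=\lceil(c'+1)\log\log M\rceil$. Then $\rho^d\le\sqrt{\log M}$, so $\log q\ge\frac16\sqrt{\log M}$. Thus $S$ is quasi-polynomial in $q$, and Theorem 8 applies by (LPN⁺). We obtain $\log\Delta\ge2^d-1>(\log M)^{c'}$, a contradiction. ∎

## 5 Application to Neural Networks

Trained networks have real parameters and non-polynomial activations. Real parameters can be handled under the generalised Riemann hypothesis (GRH).

**Theorem 11.** Assume GRH. Then Theorem 3 also holds for invariant polynomials with complex coefficients, where the cost is the maximum of $n$, the degree, and the size of an arithmetic circuit with arbitrary constants.

We prove this in Appendix A.

A *smooth network* is a circuit of sums, products, real constants and unary functions, where each unary function is $C^\infty$ near the value it receives on the zero input. This allows sigmoid, tanh, GELU and softmax attention. A map $\Phi$ separates $G$ and $G'$ *to order* $a\in\mathbb N$ if, for some $\gamma>0$,
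$$\|\Phi(zG)-\Phi(zG')\|\ge\gamma z^a\qquad\text{for all small }z>0.$$
For non-isomorphic graphs, this follows from any Hölder bound $\|\Phi(X)-\Phi(X')\|\ge\gamma\operatorname{dist}(X,X')^a$ near zero. Here $\operatorname{dist}$ may be the cut norm, or any other norm, minimised over relabellings. The constant $\gamma$ may be arbitrarily small.

**Corollary 12.** Assume GRH and (LPN). If a permutation-invariant smooth network of size $N$ separates the grid pair to order $a$, then $N+a=n^{\omega(1)}$. Under GRH and (LPN⁺), $N+a$ exceeds every quasi-polynomial.

*Proof.* Some homogeneous Taylor component $f$ of some output, of degree at most $a$, takes different values on the two graphs. Otherwise the outputs would differ by $O(z^{a+1})$. The polynomial $f$ is invariant because Taylor expansions are unique. Replace each unary function by its Taylor polynomial of degree $a$, and track the homogeneous components up to degree $a$ at each gate. This gives an arithmetic circuit of size $(N+a)^{O(1)}$ for $f$. Apply Theorem 11. ∎

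Smoothness cannot be dropped.

**Proposition 13.** There are permutation-invariant ReLU networks of quasi-polynomial size that separate all non-isomorphic graphs on $n$ vertices to order 1.

*Proof.* We compute the Lovász extension of the canonical form $\operatorname{can}$ of Babai (2019). Replace negative weights by zero. Sort the weights as $t_1\ge t_2\ge\cdots$, append a zero, and put $g_i=t_i-t_{i+1}$. Then
$$\min\{g_i,\max\{0,X_e-t_{i+1}\}\}=g_i\,[X_e\ge t_i].$$
On bits scaled by $g_i$, a Boolean circuit is simulated by using $\min$ for conjunction and $b\mapsto g_i-b$ for negation. So a ReLU network of quasi-polynomial size computes $\sum_ig_i\operatorname{can}(\{e:X_e\ge t_i\})$. This map is invariant and sends $zG$ to $z\operatorname{can}(G)$. ∎

Under GRH and (LPN⁺), ReLU networks of quasi-polynomial size thus separate graphs with a stability that no smooth network of such size can reach.

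## 6 Discussion and Related Work

**Homomorphism-based embeddings.** Patterns of treewidth at most $k$ are exactly as expressive as $k$-WL (Dvořák, 2010; Dell et al., 2018). Recent work shows that distinguishing patterns may have to be exponentially large (Lichter & Vinall-Smeeth, 2026), and that excluding a minor from the patterns destroys completeness (Neuen & Seppelt, 2026, for vortex-free classes; arXiv:2612.30944 in general). These results are unconditional and concern given pattern classes. In particular, the connection to $k$-WL already shows that the specific sampler of Welke et al. (2023) needs many samples. Corollary 4 covers every choice of polynomial features.

**Linear combinations of counts.** Curticapean et al. (2017) show that a fixed linear combination of homomorphism counts is as hard as its hardest term. Curticapean (2024) uses differences of CFI graphs to isolate terms, and our polynomial $g$ follows this idea. Dwivedi et al. (2026) prove conditional lower bounds for restricted linear combinations of homomorphism polynomials. Isolating a term requires host graphs that are large compared with the patterns. In our setting the order $n$ is fixed, the degree may be $n^{100}$, and there may be exponentially many terms. Our proof never isolates a pattern.

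**Symmetric computation.** Dawar and Wilsenach (2020) prove unconditional lower bounds for arithmetic circuits whose wiring is symmetric. Dawar et al. (2025) relate such circuits to patterns of bounded treewidth, and Puny et al. (2023) study which polynomials given equivariant architectures compute. Theorem 3 drops the symmetry of the computation, at the price of an assumption.

**Separating invariants.** Dym and Gortler (2024) show that few invariants suffice to separate orbits, and they obtain efficient separation of generic weighted graphs. Garg et al. (2020) refute, assuming $\mathrm{VP}\ne\mathrm{VNP}$, a conjecture of Mulmuley (2017) that generators of invariant rings have succinct circuit encodings. They ask whether separating invariants have such encodings. Under GRH and (LPN), Theorem 11 gives a negative answer for encodings of polynomial degree, already for the action of $S_n$ on weighted graphs. Indeed, fixing the auxiliary variables of an encoding generically gives one invariant that separates the grid pair.

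**Proof techniques.** Our penalty function optimises over the Newton polytope of $g$, a familiar object in algebraic complexity (Hrubeš & Yehudayoff, 2021). Amplifying a small gap through convexity is similar in spirit to the lower bounds for truthful mechanisms of Dughmi and Vondrák (2011). Hiding a sparse vector in a random code or in its dual is due to Alekhnovich (2003). To our knowledge, the reduction in Section 4 is new.

## 7 Conclusion

We reduced low-noise LPN to the evaluation of any invariant polynomial of polynomial degree that separates a padded CFI pair of large treewidth. Unless this problem is easy, polynomial graph features cannot combine efficiency with completeness, and sampling them does not help. This obstacle does not depend on the complexity of graph isomorphism.

Three questions remain open. Our assumption concerns the average case, and a proof from $\mathrm{VP}\ne\mathrm{VNP}$ would be preferable. Our bounds exceed every quasi-polynomial under (LPN⁺), but they are not exponential. Finally, we treat CFI pairs only. We do not know whether efficient polynomial embeddings must fail on every pair of graphs that $k$-WL cannot separate for large $k$.

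## A Proofs

**Proof of Proposition 5.** For symmetric matrices $X$ and $Y$, let
$$f_Y(X)=\sum_{\pi\in S_n}\ \prod_{u<v}\big(1+Y_{\pi(u)\pi(v)}X_{uv}\big).$$
This is invariant in $X$ and has degree at most $n^2$. For a graph $G$, the terms of highest degree in $Y$ list the isomorphic copies of $G$. Hence $f_Y(G)-f_Y(G')$ is a nonzero polynomial in $Y$ whenever $G\not\simeq G'$.

The product of these differences over all non-isomorphic pairs has degree at most $n^22^{n^2}$. It is therefore nonzero at some $Y$ whose entries are non-negative integers of $O(n^2)$ bits. For this $Y$, the embedding $f_Y$ is complete. On non-negative integer inputs, $(X,Y)\mapsto f_Y(X)$ is a #P function. ∎

**Proof of Lemma 9.** All sampling below can be done by circuits of size $\lambda^{O(1)}$ with statistical error $2^{-2\lambda}$, which the stated bound absorbs.

*Many syndromes.* Let $H\in\mathbb F_2^{2\lambda\times s}$ and $Y\in\mathbb F_2^{2\lambda\times a}$ be uniform, where $a\le m$. We claim that $(H,HE_a)$ and $(H,Y)$ can be distinguished with advantage at most $a/S$.

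In the $i$th hybrid, the first $i$ columns are $He_1,\dots,He_i$ and the others are uniform. To compare hybrids $i-1$ and $i$, draw the first $i-1$ blocks. At least $3\lambda$ coordinates lie outside them. Put the columns of an LPN challenge matrix at a uniformly random tuple of $3\lambda$ distinct such coordinates, and draw the other columns of $H$ uniformly. Compute the first $i-1$ syndromes, use the challenge vector as the $i$th, and draw the rest uniformly. A noisy challenge gives hybrid $i$ and a uniform challenge gives hybrid $i-1$. This proves the claim.

We now compare each of the two matrices with a uniform matrix.

*The matrix $K^{\rm split}$.* The number of columns is $\nu=t+m+r\le2\lambda$. Given a pair $(H,Y)$ with $a=m$, keep the first $\nu$ rows of both matrices and transpose. This gives $H'\in\mathbb F_2^{s\times\nu}$ and $Y'\in\mathbb F_2^{m\times\nu}$.

In both cases $Y'$ is uniform, and in the planted case it is independent of $E_m$. It has rank $m$ except with probability at most $2^{m-\nu}\le2^{-\lambda}$. If it has rank $m$, compute from it an invertible matrix $Q$ with
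$$Y'Q=[\,\beta^0\mathbf 1^{\mathsf T}\mid I_m\mid0\,],$$
and output $H'Q$. In the planted case, given $E_m$ and $Y'$, the matrix $H'$ is uniform subject to $E_m^{\mathsf T}H'=Y'$. So the output is distributed as $K^{\rm split}$. In the other case the output is uniform.

*The matrix $K^{\rm copy}$.* Take a pair $(H,Y)$ with $a=t$. Except with probability at most $2^{2\lambda-s}\le2^{-\lambda}$, the kernel of $H$ has dimension $s-2\lambda=r$. Let the columns of $R$ be a uniform ordered basis of this kernel. Let $C$ be a uniform solution of $HC=Y$, and let $D$ be uniform.

The matrix $R$ is uniform among matrices of full column rank, and hence within statistical distance $2^{r-s}$ of uniform. If $Y$ is uniform, then $C$ is uniform and independent of $R$. If $Y=HE_t$, then $C=E_t+R\Sigma$ with $\Sigma$ uniform.

Adding the two advantages and the error probabilities proves the lemma. ∎

**Proof of Theorem 11.** The construction of $g$ and the proofs of (P1)–(P4) in Lemma 7 are valid over $\mathbb C$. Only the computation of $h$ has to change.

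We use the following result of Bürgisser (2000), which assumes GRH. Consider a system of integer polynomial equations in $\nu$ unknowns that has a complex solution. Suppose that each polynomial has degree at most $b\ge\nu$, and that the absolute values of its coefficients add up to at most $W$. Then the number of primes $p\le x$ for which the system is solvable in $\mathbb F_p$ is at least
$$\pi(x)/b^{O(\nu)}-\sqrt x\,\log(Wx),$$
where $\pi(x)$ is the number of primes up to $x$.

If $f$ has cost $T$, then $g$ has an arithmetic circuit of size $T^{O(1)}$. Replace its constants by unknowns $\chi$. The circuit then computes $\sum_\mu g_\mu(\chi)y^\mu$ with integer polynomials $g_\mu$. Let $\mathcal E$ be the set of exponent vectors that occur in $g$. With one further unknown $\zeta$, consider the system
$$g_\mu(\chi)=0\quad(\mu\notin\mathcal E),\qquad\zeta\prod_{\mu\in\mathcal E}g_\mu(\chi)=1.$$
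It has a complex solution and $T^{O(1)}$ unknowns, and both $b$ and $\log W$ are at most $2^{T^{O(1)}}$. Taking $x=2^{T^{O(1)}}$ large enough, we find a solution modulo a prime $p>4T$ with $T^{O(1)}$ bits.

This solution gives a polynomial over $\mathbb F_p$ that has exactly the monomials of $g$ and can be evaluated by a Boolean circuit of size $T^{O(1)}$. The function $h$ depends only on the set of monomials. The interpolation argument of Lemma 7, carried out in $\mathbb F_p$, therefore computes $h$ with a circuit of size $T^{O(1)}$. Section 4.3 now applies without change. ∎
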